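# ESTIMATING THE OPTIMAL BACKWARD ERROR OF TRUNCATED LS AND TLS SOLUTIONS WITHOUT A SINGULAR VALUE GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a nonzero vector $y$, we ask how much the data in $Ax\approx b$ must change to make $y$ the exact truncated SVD solution, or the exact truncated total least squares solution, with a prescribed truncation parameter. We estimate this optimal backward error from both sides, without assuming that it is small or that the singular values have a gap. In the Frobenius norm, an explicit eigenvalue formula is correct to within absolute constants. For truncated total least squares this always holds. For the truncated SVD it holds except in one described situation, in which $y$ is concentrated at or below a large cluster of singular values at the cut. In the 2-norm there are no exceptions: the same formulas are correct up to the square root of a logarithm, and a semidefinite program is correct to within an absolute constant.

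**Mathematics Subject Classification:** 65F20, 65F22, 65G50.

## 1. Introduction

The truncated singular value decomposition (TSVD) and truncated total least squares (T-TLS) are standard methods for ill-conditioned systems $Ax\approx b$. Their solutions are often approximated by cheaper means, such as Stewart's URV and ULV decompositions [16, 17], Krylov methods, or spectral filters. One then has to decide whether the computed vector deserves to be called a truncated solution.

Fierro and Hansen [7] studied this question for the URV and ULV decompositions. They bounded the distance to the TSVD and T-TLS solutions in terms of subspace angles, and hence in terms of the off-diagonal block of the triangular factor. Their bounds refer to the decomposition that produced the vector, and they have the separation of the two diagonal blocks in a denominator. Such a denominator is unavoidable in a forward error bound, because the exact solutions are discontinuous where $\sigma_k=\sigma_{k+1}$. The condition numbers in [4, 10] likewise require a gap.

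The backward error has neither limitation. It applies to a vector of any origin, it is meaningful without a gap, and it can be compared directly with the uncertainty in the data. For ordinary least squares (LS) it was determined by Waldén, Karlson and Sun [21]. The estimate of Karlson and Waldén [14], see also Gu [12], is correct to within a factor $\sqrt2$ [9]. There are extensions to several right-hand sides [13, 18], to minimum norm solutions [19], and to untruncated scaled TLS [5].

We know of no corresponding result for truncated solutions. The new difficulty is that the perturbation moves the truncation as well. It rotates the singular subspaces, and it may carry singular values across the cut.

The aim of this paper is to estimate the optimal backward error of both truncated problems. The main observation is that the squared cost of making a given subspace the leading singular subspace is equivalent to an *affine* function of the projector onto it. This equivalence is global and has absolute constants. A nonconvex minimization over perturbations thereby becomes one symmetric eigenvalue problem. Without truncation, our TSVD formula reduces to the Karlson–Waldén estimate.

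Minimization over projectors is already used for LS in [18, 21], and trace functionals are used to control subspace distances, in the presence of a gap, in [20]. Our 2-norm argument borrows the block tridiagonal approximation familiar from the theory of almost commuting matrices [6].

The paper proceeds as follows. In §2 we define the backward errors and collect known inequalities. In §3 we find the cost of prescribing the leading subspace. The Frobenius norm is treated in §4 and the 2-norm in §5. In §6 we apply the results to URV, ULV and filtered solutions.

All matrices are real, and a norm without a subscript is the 2-norm. Projectors are orthogonal, $Q^\perp=I-Q$, and $\mathcal R(M)$ is the range of $M$. We write $\operatorname{sym}M=(M+M^T)/2$. For symmetric $M$, the eigenvalues $\lambda_i(M)$ are in nonincreasing order, $M_+$ is the positive part, and $\succeq$ is the semidefinite order.

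## 2. Truncated Solutions and Their Backward Errors

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n$ and right singular vectors $v_i$, and let $1\le k<n\le m$. We assume throughout that $b\ne0$ and that the approximate solution $y$ is nonzero.

We call $(P,Q)$ a *leading pair* of a matrix $\tilde A$ if, in some SVD of $\tilde A$, these are the projectors onto the first $k$ left and right singular vectors. Equivalently, $P$ and $Q$ have rank $k$, $P\tilde A=\tilde AQ$, and

$$\|\tilde Av\|\ge\|\tilde AQ^\perp\|\qquad\text{for all unit vectors } v\in\mathcal R(Q).$$

The restrictions of $\tilde A$ to $\mathcal R(Q)$ and $\mathcal R(Q^\perp)$ are its *leading* and *trailing blocks*.

### 2.1. Truncated SVD

The vector $y$ is a TSVD solution for $(\tilde A,\tilde b)$ if some leading pair of $\tilde A$ satisfies

$$Qy=y,\qquad P(\tilde b-\tilde Ay)=0. \tag{1}$$

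When $\sigma_k(\tilde A)>\sigma_{k+1}(\tilde A)$, this says exactly that $y=\tilde A_k^\dagger\tilde b$, where $\tilde A_k$ is the best rank-$k$ approximation. For a weight $0<\theta\le\infty$ define

$$\eta_F=\min\{\|[\Delta A,\ \theta\Delta b]\|_F:\ y\text{ is a TSVD solution for }(A+\Delta A,\ b+\Delta b)\},$$

and define $\eta_2$ in the same way with the 2-norm. The value $\theta=\infty$ means that $\Delta b=0$.

Requiring a strict gap in the perturbed matrix would give the same infimum. If $\sigma_k(\tilde A)>0$, a slight shrinking of the trailing block opens a gap. Otherwise the trailing block is zero. An arbitrarily small change then gives $P\tilde b\neq0$, and another makes the leading block a nonsingular map taking $y$ to $P\tilde b$.

We shall use the quantities

$$r=b-Ay,\qquad \omega=(\|y\|^2+\theta^{-2})^{-1/2},\qquad \phi=\omega\|r\|,\qquad g=\omega\,(A^TA+\phi^2I)^{-1/2}A^Tr, \tag{2}$$

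with $g=0$ if $r=0$. The norm $\|g\|$ is the Karlson–Waldén estimate for the untruncated problem. The residual $\tilde r$ of $y$ in a perturbed problem satisfies

$$\omega\|\tilde r-r\|=\omega\|\Delta b-\Delta A\,y\|\le\|[\Delta A,\ \theta\Delta b]\|. \tag{3}$$

Replacing $(y,b,\theta)$ by $(y/\|y\|,\,b/\|y\|,\,\theta\|y\|)$ leaves $\eta_F$, $\eta_2$, $\omega r$ and $g$ unchanged. In proofs about the TSVD we therefore take $\|y\|=1$, so that $\omega\le1$.

### 2.2. Truncated TLS

Here we take $m\ge n+1$ and $1\le k\le n$, and we put $C=[A\ b]$. Let $(P,Q)$ be a leading pair of a matrix $\tilde C$ of the same size. The associated T-TLS solution is the vector $y$ for which $Q^\perp e_{n+1}$ is a nonzero multiple of $(y^T,-1)^T$; cf. [7, eq. (9)]. Define

$$z=\begin{bmatrix}y\\-1\end{bmatrix},\qquad w=\begin{bmatrix}y\\ \|y\|^2\end{bmatrix}.$$

These vectors are orthogonal, and $e_{n+1}=(w-z)/\|z\|^2$. Hence $y$ is that solution if and only if

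$$Qw=w,\qquad Qz=0. \tag{4}$$

We let $\bar\eta_F$ and $\bar\eta_2$ be the smallest norms of a perturbation $\Delta C$ for which $C+\Delta C$ has a leading pair satisfying (4).

### 2.3. Known inequalities

Let $A,\tilde A$ have the same size, and let $M,\tilde M$ be symmetric. We use the following facts; see [3] where no other source is given.

- **(F1)** The vectors of singular values of $A$ and $\tilde A$ differ by at most $\|A-\tilde A\|_F$ in the Euclidean norm, and by at most $\|A-\tilde A\|$ in each entry.
- **(F2)** $\|(A^TA)^{1/2}-(\tilde A^T\tilde A)^{1/2}\|_F\le\sqrt2\,\|A-\tilde A\|_F$ (Araki and Yamagami [2]).
- **(F3)** If $\psi$ has Lipschitz constant $c$, then $\|\psi(M)-\psi(\tilde M)\|_F\le c\|M-\tilde M\|_F$.
- **(F4)** Let $V$ and $\tilde V$ consist of right singular vectors of $A$ and $\tilde A$. If every singular value of one group exceeds every singular value of the other by at least $\delta>0$, then $\|V^T\tilde V\|\le\|A-\tilde A\|/\delta$ (Wedin [22]).
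- **(F5)** If the spectrum of one of $M,\tilde M$ lies at least $\delta>0$ above that of the other, then $\|Y\|\le\|MY-Y\tilde M\|/\delta$ for every $Y$.

For fixed $\phi>0$ let $f(A)=A(A^TA+\phi^2I)^{-1/2}$, so that $g=\omega f(A)^Tr$. Then $\|f(A)\|\le1$ and

$$\|f(A)-f(\tilde A)\|\le\|A-\tilde A\|/\phi. \tag{5}$$

To see (5), note that the derivative of $x/\sqrt{x^2+\phi^2}$ is a positive mixture of Gaussians. It is therefore the Fourier transform of a positive measure of mass $1/\phi$. Integrate the inequality $\|e^{isM}-e^{is\tilde M}\|/|s|\le\|M-\tilde M\|$ against this measure, taking for $M$ the matrix

$$\mathbf A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$$

and for $\tilde M$ its counterpart $\tilde{\mathbf A}$.

## 3. The Cost of Prescribing the Leading Subspace

Write $A=WS$ with $W^TW=I$ and $S=(A^TA)^{1/2}$. Fix any $\tau\in[\sigma_{k+1},\sigma_k]$ and put

$$D_+=(S-\tau I)_+,\qquad D_-=(\tau I-S)_+,\qquad \Gamma=D_+^2-D_-^2 .$$

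For symmetric $Z$ define the affine function

$$\Psi(Z)=\operatorname{tr}D_+^2(I-Z)+\operatorname{tr}D_-^2Z=\sum_{i\le k}(\sigma_i-\tau)^2-\operatorname{tr}\Gamma Z. \tag{6}$$

For a projector, $\Psi(Q)=\|D_+Q^\perp\|_F^2+\|D_-Q\|_F^2$. Thus a misplaced singular vector is charged according to its distance from the cut.

**THEOREM 3.1. (Distance to a Prescribed Subspace)** *Let $Q$ be a projector of rank $k$.*

*(a) If $(P,Q)$ is a leading pair of $\tilde A$, then $\Psi(Q)^{1/2}\le(1+\sqrt2)\|\tilde A-A\|_F$.*

*(b) Let $S_1=\tau I+QD_+Q-Q^\perp D_-Q^\perp$ and $A_1=WS_1$. Then $(WQW^T,Q)$ is a leading pair of $A_1$, the number $\tau$ lies in $[\sigma_{k+1}(A_1),\sigma_k(A_1)]$, and*

$$\|A_1-A\|_F=\|S_1-S\|_F\le2\Psi(Q)^{1/2}.$$

*Proof.* (a) Let $\tilde v_j$ be right singular vectors of $\tilde A$, the first $k$ of which span $\mathcal R(Q)$. Put $S'=\sum_j\sigma_j\tilde v_j\tilde v_j^T$. By (F1) and (F2), $\|S-S'\|_F\le(1+\sqrt2)\|\tilde A-A\|_F$. Moreover,

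$$\|S-S'\|_F^2=\sum_{i,j}(\sigma_i-\sigma_j)^2(v_i^T\tilde v_j)^2 .$$

If exactly one of $i,j$ is at most $k$, then $|\sigma_i-\sigma_j|\ge|\sigma_i-\tau|$. These terms alone sum to at least $\Psi(Q)$.

(b) The matrix $S_1$ commutes with $Q$. Its eigenvalues are at least $\tau$ on $\mathcal R(Q)$ and lie in $[0,\tau]$ on $\mathcal R(Q^\perp)$. This proves the first two claims. Finally,

$$\begin{aligned}\|S-S_1\|_F&\le\|D_+-QD_+Q\|_F+\|D_--Q^\perp D_-Q^\perp\|_F\\&\le\sqrt2\,(\|D_+Q^\perp\|_F+\|D_-Q\|_F)\le 2\Psi(Q)^{1/2}.\qquad\square\end{aligned}$$

The next lemma enforces the second equation in (1).

**LEMMA 3.2.** *Let $(P,Q)$ be a leading pair of a matrix $A_2$, with $Qy=y$, and put $e=P(b-A_2y)$. Then*

$$\eta_2\le\|A_2-A\|+2\omega\|e\|.$$

*Proof.* With $\|y\|=1$, replace $A_2$ and $b$ by

$$A_2+\omega^2ey^T\qquad\text{and}\qquad b-(1-\omega^2)e. \tag{7}$$

Both equations in (1) now hold. The weighted perturbation has rank at most one, and its norm is $\omega\|e\|$. Only the leading block has changed, and its singular values have moved by at most $\omega\|e\|$. Capping the trailing singular values at $\max\{\sigma_k(A_2)-\omega\|e\|,\,0\}$ makes $(P,Q)$ a leading pair again. This preserves (1) and costs at most $\omega\|e\|$ in the 2-norm. $\square$

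## 4. Backward Errors in the Frobenius Norm

### 4.1. Approximate TSVD solutions

Our estimate $\mu\ge0$ is defined by

$$\mu^2=\min\{\Psi(Q)+\|Qg\|^2:\ Q\text{ a projector of rank }k,\ Qy=y\}. \tag{8}$$

Let the columns of $N$ be an orthonormal basis of $y^\perp$. By (6) and Ky Fan's maximum principle,

$$\mu^2=\sum_{i=1}^k(\sigma_i-\tau)^2-\frac{y^T(\Gamma-gg^T)y}{y^Ty}-\sum_{i=1}^{k-1}\lambda_i\big(N^T(\Gamma-gg^T)N\big). \tag{9}$$

The evaluation of $\mu$ thus takes the SVD of $A$ and one symmetric eigenvalue problem of order $n-1$. If we formally put $k=n$ and $\tau=0$, then $Q=I$ and $\mu=\|g\|$.

**THEOREM 4.1. (Backward Error of a TSVD Solution)** *Let $p$ be the number of indices $j>k$ with $\sigma_j>\tau-9\mu$. Then*

$$\tfrac14\,\mu\le\eta_F\le(20+9\sqrt p)\,\mu\qquad\text{and}\qquad\eta_2\le27\mu .$$

*Whatever the value of $p$, we have $\eta_F\le54\mu$ under either of the following conditions:*

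*(i) $\theta\|y\|\le1$;*

*(ii) at least half of $\|y\|^2=\sum_i(v_i^Ty)^2$ comes from indices with $\sigma_i\ge\tau+46\mu$.*

*Proof.* We begin with the lower bound. Let $(\tilde A,\tilde b)$ and a leading pair $(P,Q)$ satisfy (1), and suppose $r\ne0$. Then $Qf(\tilde A)^T\tilde r=f(\tilde A)^TP\tilde r=0$. By (3) and (5),

$$\|Qg\|\le\omega\|f(A)-f(\tilde A)\|\,\|r\|+\omega\|r-\tilde r\|\le2\,\|[\Delta A,\ \theta\Delta b]\|. \tag{10}$$

The final bound is trivial if $r=0$. Together with Theorem 3.1(a), it gives $\mu^2\le((1+\sqrt2)^2+4)\eta_F^2\le16\eta_F^2$.

For the upper bounds let $Q$ attain (8), and put $\mu_1=\Psi(Q)^{1/2}$ and $\mu_2=\|Qg\|$. We construct the perturbation in three steps.

*Step 1: the right subspace.* Take $A_1$ from Theorem 3.1(b), and put $P_1=WQW^T$ and $B=A_1Q$. If $r\neq0$, define $\xi=\omega\|f(B)^Tr\|$; otherwise let $\xi=0$. Since $f(B)=f(A_1)Q$, inequality (5) gives

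$$\xi\le2\mu_1+\mu_2. \tag{11}$$

*Step 2: the left subspace.* We claim that there are an orthogonal matrix $R$ and a number $x\ge0$ such that, with $P=RP_1R^T$,

$$\|RA_1-A_1\|_F\le2x,\qquad x^2+\omega^2\|Pr\|^2\le2\xi^2. \tag{12}$$

If $\phi^2\le2\xi^2$, take $R=I$ and $x=0$. Otherwise let

$$\hat r=r/\|r\|,\qquad s=(I+BB^T/\phi^2)^{-1}\hat r,\qquad \hat s=s/\|s\|,\qquad x=\|B^T\hat s\|.$$

The number $a=1-\hat r^Ts$ equals $\xi^2/\phi^2$, so $a<1/2$. We have $\|s\|^2+\|B^Ts\|^2/\phi^2=1-a$ and $\|s\|\ge1-a$. Therefore

$$\frac{x^2}{\phi^2}+1-(\hat r^T\hat s)^2=\frac{a(1-a)}{\|s\|^2}\le\frac a{1-a}\le2a .$$

The second inequality in (12) thus holds for any projector $P$ with $P\hat s=0$.

Write $\hat s=s_1\sin\alpha+s_2\cos\alpha$, where $0\le\alpha\le\pi/2$ and $s_1\in\mathcal R(P_1)$, $s_2\in\mathcal R(P_1^\perp)$ are unit vectors. Let $R$ be the rotation in their plane that takes $s_2$ to $\hat s$. Then $P\hat s=0$. Also $\|A_1^Ts_2\|\le\tau\le\|A_1^Ts_1\|$ and $x=\|A_1^Ts_1\|\sin\alpha$. Since $2\sin(\alpha/2)\le\sqrt2\sin\alpha$,

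$$\|RA_1-A_1\|_F=2\sin(\alpha/2)\big(\|A_1^Ts_1\|^2+\|A_1^Ts_2\|^2\big)^{1/2}\le2x .$$

This proves (12).

The matrix $A_2=RA_1$ has the leading pair $(P,Q)$. Put

$$e=P(b-A_2y)=Pr+P(A-A_2)y .$$

From (11), (12) and the Cauchy–Schwarz inequality,

$$\|A_2-A\|_F\le2\mu_1+2\sqrt2\,\xi\le9\mu,\qquad \omega\|e\|\le2\mu_1+\sqrt{10}\,\xi\le9\mu. \tag{13}$$

*Step 3: the remaining residual.* Lemma 3.2 gives $\eta_2\le27\mu$. If $\mu=0$ we are done, so assume $\mu>0$.

For the general Frobenius bound, make the change (7) and cap the trailing singular values at $\max\{\tau-9\mu,0\}$. The matrices $A_2$ and $A_1$ have the same singular values. By (F1), the cap therefore costs at most $2\mu+9\sqrt p\,\mu$. Adding the two bounds in (13) gives $(20+9\sqrt p)\mu$.

Under condition (i), keep $A_2$ and replace $b$ by $b-e$. Since $\theta\le\sqrt2\,\omega$, the total cost is at most $9\sqrt3\,\mu$.

Under condition (ii), we correct the leading block without letting its singular values fall below $\tau$. Let $y_1$ be the projection of $y$ onto the eigenspaces of $S_1$ with eigenvalues at least $\tau+36\mu$. Let $\psi$ be $0$ below $\tau+36\mu$, $1$ above $\tau+46\mu$, and linear in between. By (F3),

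$$\|y_1\|\ge\|\psi(S_1)y\|\ge\|\psi(S)y\|-\frac{2\mu}{10\mu}\ge\frac1{\sqrt2}-\frac15>\frac12 .$$

Put $q=\omega^2(RW)^Te$. This vector lies in $\mathcal R(Q)$ and has norm at most $9\mu$. Define

$$h=q-\frac{y^Tq}{\|y_1\|^2}\,y_1,\qquad K=\frac{y^Tq}{\|y_1\|^4}\,y_1y_1^T+hy^T-yh^T .$$

Then $y^Th=0$, $Ky=q$ and $K=QKQ$. The vector $h$ is the image of $q$ under an oblique projection of norm $1/\|y_1\|$, so $\|h\|\le2\|q\|$. The first term of $K$ is its symmetric part, and has norm at most $4\|q\|\le36\mu$. It follows that

$$\|K\|_F\le5\|q\|,\qquad \operatorname{sym}(S_1+K)\succeq\tau I\ \text{ on }\mathcal R(Q).$$

The second property implies that all singular values of $S_1+K$ on $\mathcal R(Q)$ are at least $\tau$. Hence $(P,Q)$ is a leading pair of $A_2+RWK$. With the right-hand side $b-(1-\omega^2)e$, the equations (1) hold. The total cost is at most $9\mu+5\omega\|e\|\le54\mu$. $\square$

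None of the cases in the theorem requires a gap. For example, an isolated tie $\sigma_k=\sigma_{k+1}$ gives $p=1$. The ratio $\eta_F/\mu$ can be large only if three things happen together: $\theta\|y\|>1$, many singular values lie within $9\mu$ of the cut, and most of $y$ lies at or below that cluster.

In that situation the factor $\sqrt p$ is necessary. Take $A=I_n$, $k=1$, $\theta=\infty$, $y=e_1$ and $b=(1-\delta)e_1$, with $0<\delta<1$. Then $\mu\le\delta$. However, (1) forces $\sigma_1(\tilde A)=\|Pb\|\le1-\delta$, so $\eta_F\ge\delta\sqrt n$ by (F1).

### 4.2. Approximate T-TLS solutions

Let $\bar\sigma_i$ be the singular values of $C$. Choose $\tau\in[\bar\sigma_{k+1},\bar\sigma_k]$, and form $\bar\Gamma$ and $\bar\Psi$ from $C$ as in §3. Let the columns of $\bar N$ be an orthonormal basis of $\{w,z\}^\perp$, and define

$$\bar\mu^2=\sum_{i=1}^k(\bar\sigma_i-\tau)^2-\frac{w^T\bar\Gamma w}{w^Tw}-\sum_{i=1}^{k-1}\lambda_i(\bar N^T\bar\Gamma\bar N). \tag{14}$$

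**THEOREM 4.2. (Backward Error of a T-TLS Solution)** *For all data as in §2.2,*

$$(\sqrt2-1)\,\bar\mu\le\bar\eta_F\le2\bar\mu .$$

*Proof.* By Ky Fan's principle, $\bar\mu^2$ is the minimum of $\bar\Psi(Q)$ over the projectors of rank $k$ that satisfy (4). Apply both parts of Theorem 3.1 to $C$. $\square$

Both proofs are constructive. They produce perturbed data that satisfy the stated upper bounds.

## 5. Backward Errors in the 2-Norm

In this section $\tau=(\sigma_k+\sigma_{k+1})/2$, and for T-TLS we use the corresponding midpoint for $C$.

### 5.1. The explicit estimates

A direct comparison of the two norms would lose a factor $\sqrt n$. The loss is much smaller, because only two directions matter at each scale of distance from the cut.

**THEOREM 5.1. (Explicit Bounds in the 2-Norm)** *Let $\ell(x)=1+\max\{0,\log_2x\}$, with $\ell(0)=1$. If $\eta_2>0$, then*

$$\tfrac1{27}\,\eta_2\le\mu\le12\,\eta_2\sqrt{\ell(\|A\|/\eta_2)} .$$

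*If $\bar\eta_2>0$, then*

$$\tfrac12\,\bar\eta_2\le\bar\mu\le12\,\bar\eta_2\sqrt{\ell(\|C\|/\bar\eta_2)} .$$

*If a backward error is zero, so is its estimate.*

*Proof.* The left inequalities and the last statement follow from §4. We prove the right inequality for the TSVD. Write $\eta=\eta_2$ and $\ell=\ell(\|A\|/\eta)$. Let $\tilde A$ be an optimal perturbed matrix, and let $\tilde Q$ be the right projector in (1).

Divide the indices into shells. Shell $0$ is given by $|\sigma_i-\tau|\le2\eta$, and shell $a\ge1$ by $2^a\eta<|\sigma_i-\tau|\le2^{a+1}\eta$. Split each shell into a leading group ($i\le k$) and a trailing group ($i>k$). There are at most $2\ell$ nonempty groups.

For a group $\mathcal I$ in shell $a$, put $E_{\mathcal I}=\sum_{i\in\mathcal I}v_iv_i^T$. Since $\sigma_{k+1}(\tilde A)\le\tau+\eta$ and $\sigma_k(\tilde A)\ge\tau-\eta$, (F4) gives

$$\|\tilde Q^\perp E_{\mathcal I}\|\le2^{1-a}\ \ (\mathcal I\text{ leading}),\qquad\|\tilde QE_{\mathcal I}\|\le2^{1-a}\ \ (\mathcal I\text{ trailing}). \tag{15}$$

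For $a=0$ these bounds are trivial.

Let $\Pi_{\mathcal I}$ project onto the span of $E_{\mathcal I}y$ and $E_{\mathcal I}g$. Put

$$\Pi=\sum_{\mathcal I}\Pi_{\mathcal I},\qquad Q_0=\sum_{i\le k}v_iv_i^T,\qquad Z=\Pi\tilde Q\Pi+(I-\Pi)Q_0 .$$

The projector $\Pi$ commutes with $Q_0$ and fixes $y$ and $g$. Hence $0\preceq Z\preceq I$ and $Zy=y$. By (10), $g^TZg=\|\tilde Qg\|^2\le4\eta^2$.

For a leading group, $E_{\mathcal I}(I-Z)E_{\mathcal I}=\Pi_{\mathcal I}\tilde Q^\perp\Pi_{\mathcal I}$. For a trailing group, $E_{\mathcal I}ZE_{\mathcal I}=\Pi_{\mathcal I}\tilde Q\Pi_{\mathcal I}$. These matrices have rank at most two. By (15), each group contributes at most

$$(2^{a+1}\eta)^2\cdot2\cdot4^{1-a}=32\eta^2$$

to $\Psi(Z)$.

The function $\Phi(Z)=\Psi(Z)+g^TZg$ is affine, and $Z$ is the average over $0<s<1$ of its spectral projectors for $(s,1]$. One of these projectors, say $Q'$, therefore satisfies

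$$Q'y=y,\qquad\Phi(Q')\le(4+64\ell)\eta^2 .$$

It remains to show that $\mu^2\le2\Phi(Q')$. This is clear if $Q'$ has rank $k$. Otherwise $Q'$ annihilates a unit vector of $\mathcal R(Q_0)$ or fixes a unit vector of $\mathcal R(Q_0^\perp)$. In either case $\Phi(Q')\ge\gamma^2$, where $\gamma=(\sigma_k-\sigma_{k+1})/2$.

Let $\nu_i=\lambda_i(N^T(\Gamma-gg^T)N)$. Interlacing gives $\lambda_{i+2}(\Gamma)\le\nu_i\le\lambda_i(\Gamma)$, and we have $\lambda_k(\Gamma)=\gamma^2=-\lambda_{k+1}(\Gamma)$. Hence, whenever the indices exist,

$$\nu_{k-2}\ge0,\qquad\nu_{k-1}\ge-\gamma^2,\qquad\nu_k\le\gamma^2,\qquad\nu_{k+1}\le0 .$$

The minimum of $\Phi$ over projectors of any rank that fix $y$ is given by (9), with the last sum taken over all positive $\nu_i$. By the displayed inequalities, that minimum is at least $\mu^2-\gamma^2$. Thus

$$\mu^2\le\Phi(Q')+\gamma^2\le2\Phi(Q')\le136\,\ell\,\eta^2 .$$

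For T-TLS, use $w$ and $z$ in place of $y$ and $g$ in the definition of $\Pi$, and take $\Phi=\bar\Psi$. Then $Zw=w$ and $Zz=0$, so $Q'$ satisfies (4). The eigenvalues of $\bar N^T\bar\Gamma\bar N$ obey the same interlacing inequalities, and the rest is unchanged. $\square$

### 5.2. A semidefinite program

We now remove the logarithm by relaxing both projectors of a leading pair. Put

$$J=\tfrac\tau2I-\tau^3(A^TA+\tau^2I)^{-1},$$

with $J=0$ if $\tau=0$. Let $\varepsilon_*$ be the least $\varepsilon$ for which there are symmetric matrices $0\preceq X\preceq I_m$ and $0\preceq Z\preceq I_n$ with

$$\|XA-AZ\|\le\varepsilon, \tag{16}$$

$$\operatorname{sym}\big(\operatorname{diag}(I-X,\,I-Z)\,(\tau I+\mathbf A)\big)\succeq-2\varepsilon I,\qquad\operatorname{sym}(ZJ)\succeq-2\varepsilon I, \tag{17}$$

$$Zy=y,\qquad\omega\|Xr\|\le\varepsilon. \tag{18}$$

This is a semidefinite program. Define $\bar\varepsilon_*$ in the same way for $C$, with (18) replaced by $Zw=w$ and $Zz=0$.

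**THEOREM 5.2. (Constant-Factor Bounds in the 2-Norm)** *For all data as in §2,*

$$\varepsilon_*\le\eta_2\le6000\,\varepsilon_*\qquad\text{and}\qquad\bar\varepsilon_*\le\bar\eta_2\le6000\,\bar\varepsilon_* .$$

*Proof.* We treat the TSVD first. For the lower bound let $(X,Z)=(P,Q)$ be the leading pair in (1) of an optimal $\tilde A=A+\Delta A$, and put $\varepsilon=\eta_2$. Then

$$PA-AQ=P^\perp\Delta A\,Q-P\,\Delta A\,Q^\perp,$$

which gives (16). Condition (18) follows from (1) and (3).

To verify (17), form $\tilde J$ from $\tilde A$ with the same $\tau$. For $\tau>0$ we have $(\mathbf A^2+\tau^2I)^{-1}=\tau^{-1}\operatorname{Im}(\mathbf A-i\tau I)^{-1}$, so the resolvent identity gives $\|J-\tilde J\|\le\varepsilon$. The scalar function $\tau/2-\tau^3/(\sigma^2+\tau^2)$ is increasing and 1-Lipschitz for $\sigma\ge0$, and it vanishes at $\tau$. We also have $\sigma_{k+1}(\tilde A)\le\tau+\varepsilon$ and $\sigma_k(\tilde A)\ge\tau-\varepsilon$. Both inequalities in (17) therefore hold for $\tilde A$ with $\varepsilon$ in place of $2\varepsilon$. Returning to $A$ costs another $\varepsilon$.

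For the upper bound let $(X,Z,\varepsilon)$ be feasible, and put $d=88\varepsilon$. We shall construct a matrix $A_2$ with a leading pair $(P',Q')$ such that

$$\|A_2-A\|\le21d,\qquad Q'y=y,\qquad\omega\|P'r\|\le d. \tag{19}$$

Lemma 3.2 then gives $\eta_2\le21d+2\cdot22d\le6000\varepsilon$.

*Step 1: block tridiagonal form.* Divide $[0,1]$ into seven consecutive intervals of equal length. Let $X_1,\dots,X_7$ and $Z_1,\dots,Z_7$ be the corresponding spectral projectors of $X$ and $Z$, and write $Z_{i:j}=Z_i+\dots+Z_j$, and likewise for $X$. By (16) and (F5),

$$\|X_iAZ_j\|\le\frac{7\varepsilon}{|i-j|-1}\qquad\text{for }|i-j|\ge2 .$$

Summing over the block diagonals, we see that $B=\sum_{|i-j|\le1}X_iAZ_j$ satisfies

$$\|A-B\|\le14\left(1+\tfrac12+\dots+\tfrac15\right)\varepsilon\le32\varepsilon .$$

If $Y\succeq I/7$, $M$ is symmetric, and $\operatorname{sym}(YM)\succeq-2\varepsilon I$, then $M\succeq-14\varepsilon I$. This follows by testing with an eigenvector of $M$. Apply it to the compressions of (17) to the appropriate spectral subspaces. We obtain

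$$\|X_{1:6}AZ_{1:6}\|\le\tau+14\varepsilon,\qquad v^TJv\ge-14\varepsilon\ \text{ for unit }v\in\mathcal R(Z_{2:7}).$$

For $\tau>0$ we have $J\preceq(A^TA-\tau^2I)/(4\tau)$, so the second bound gives $\|Av\|\ge\tau-56\varepsilon$. Since $BZ_{1:5}=X_{1:6}BZ_{1:5}$, we conclude that

$$\|BZ_{1:5}\|\le\tau+d,\qquad\|Bv\|\ge\tau-d\ \text{ for unit }v\in\mathcal R(Z_{2:7}). \tag{20}$$

Let $Q=Z_{4:7}$, and let $P$ project onto $\mathcal R(BQ)$. Then $Qy=y$. Since $\mathcal R(P)\subseteq\mathcal R(X_{3:7})$, we also have $\omega\|Pr\|\le\frac72\,\omega\|Xr\|\le d$.

*Step 2: the case $\tau\le2d$.* Let $A_2$ be the SVD truncation of $BQ$ to rank at most $k-1$. Since $\sigma_k\le2\tau$,

$$\|A-A_2\|\le d+\|BQ^\perp\|+\sigma_k(BQ)\le d+3d+5d .$$

Choose $Q'$ of rank $k$ whose range contains $\mathcal R(A_2^T)$ and $y$. Choose $P'$ of rank $k$ whose range contains $\mathcal R(A_2)$ and is orthogonal to $P^\perp r$. This is possible because $\mathcal R(A_2)\subseteq\mathcal R(P)$ and $k<m$. Then $(P',Q')$ is a leading pair with zero trailing block, and (19) holds.

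*Step 3: decoupling when $\tau>2d$.* Both bounds in (20) apply on $\mathcal R(Z_{2:5})$. Hence

$$\|Z_{2:5}(B^TB-\tau^2I)Z_{2:5}\|\le2\tau d+d^2\le\tfrac52\tau d .$$

Block tridiagonality gives $QB^TBQ^\perp=Z_{4:5}B^TBZ_{2:3}$, so this matrix also has norm at most $\frac52\tau d$. The singular values of $B$ on $\mathcal R(Q)$ are at least $\tau/2$. Therefore $\|PBQ^\perp\|\le5d$, and $P$ and $Q$ have a common rank $k'$.

Subtract $PBQ^\perp$ from $B$, which leaves two decoupled blocks. In the block on $\mathcal R(Q)$, raise the singular values below $\tau$ to $\tau$. In the other block, cap them at $\tau$. By (20) these two changes together cost at most $d$. The resulting matrix $A_1$ satisfies $\|A_1-A\|\le7d$. It has an SVD with vectors $u_i',v_i'$, the first $k'$ of which span $\mathcal R(P)$ and $\mathcal R(Q)$.

*Step 4: correcting the rank.* If $k'=k$, take $A_2=A_1$.

If $k'>k$, then $\sigma_{k+1}\ge\tau-7d$ by (F1). Since $\tau$ is the midpoint, $\sigma_k\le\tau+7d$, and so $\sigma_k(A_1)\le\tau+14d$. Replace the singular values with indices $k,\dots,k'$ by $\tau$. Rotate the left and right bases of this multiple singular value together so that $v'_{k+1},\dots,v'_{k'}$ are orthogonal to $y$.

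If $k'<k$, the same reasoning gives $\sigma_{k+1}(A_1)\ge\tau-14d$. Replace the singular values with indices $k'+1,\dots,k+1$ by $\tau$. Rotate their bases so that $u'_{k'+1},\dots,u'_k$ are orthogonal to $r$.

In both cases the new matrix $A_2$ is within $14d$ of $A_1$. Its first $k$ singular vectors give $Q'y=y$ and $\|P'r\|\le\|Pr\|$. This proves (19).

For T-TLS, replace $A$ by $C$ and $y$ by $w$, and omit the conditions involving $r$. The lower bound is unchanged, and Step 1 gives $Qz=0$. In Step 2, choose $\mathcal R(Q')$ orthogonal to $z$. In the last case of Step 4, make $v'_{k'+1},\dots,v'_k$ orthogonal to $z$. Then $Q'$ satisfies (4), and $\bar\eta_2\le21d$. $\square$

## 6. URV, ULV and Filtered Solutions

Following [7], consider the decompositions

$$A=U_R\begin{bmatrix}R_k&F\\0&G\end{bmatrix}V_R^T=U_L\begin{bmatrix}L_k&0\\H&E\end{bmatrix}V_L^T,$$

where $R_k$ and $L_k$ are nonsingular of order $k$. The truncated solutions are

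$$x_{URV}=V_{Rk}R_k^{-1}U_{Rk}^Tb,\qquad x_{ULV}=V_{Lk}L_k^{-1}U_{Lk}^Tb,$$

where the subscript $k$ on an outer factor selects its first $k$ columns. We assume that both solutions are nonzero.

**COROLLARY 6.1.** *If $\|G\|\le\sigma_{\min}(R_k)$, then $\eta_2(x_{URV})\le\|F\|$. If $\|E\|\le\sigma_{\min}(L_k)$, then*

$$\eta_2(x_{ULV})\le\|H\|\,\min\left\{1,\ \frac{\|E\|+2\phi}{\sigma_{\min}(L_k)}\right\},$$

*where $\phi$ is given by (2) with $y=x_{ULV}$.*

*Proof.* Deleting $F$ or $H$ makes the respective vector an exact TSVD solution. For the remaining bound let $Q=V_{Lk}V_{Lk}^T$, and let $P$ project onto $\mathcal R(AQ)$. Then $(P,Q)$ is a leading pair of $A_2=A-PAQ^\perp$. Every $v$ with $U_{Lk}^Tv=0$ satisfies

$$\|Pv\|\le\frac{\|V_{Lk}^TA^Tv\|}{\sigma_{\min}(L_k)}\le\frac{\|H\|\,\|v\|}{\sigma_{\min}(L_k)} .$$

This applies to $r$ and to all vectors in $\mathcal R(AQ^\perp)$. Since $A_2y=Ay$, Lemma 3.2 with $e=Pr$ gives the result. $\square$

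The separation of the diagonal blocks, which appears in the forward bounds of [7], is absent here. The preference of [7] for the ULV decomposition does survive, because the extra factor has no URV counterpart. Take

$$A=\begin{bmatrix}1&\beta\\0&0\end{bmatrix},\qquad b=e_1,\qquad k=1 .$$

Then $G=0$, and $x_{URV}=e_1$ has zero residual. Nevertheless $\tau=0$ gives $\mu=|\beta|$, so $\eta_F\ge\|F\|/4$.

Another way to cope with a missing gap is to replace the sharp cut by a continuous filter, as in [1, 8]; see [11] for filter methods in general. The result need not have a small backward error, however narrow the transition is. Take $\theta=\infty$ and

$$A=\operatorname{diag}(2,1,1,0),\qquad b=(2,\,2\delta,\,0,\,1)^T,\qquad 0<\delta\le1 .$$

A filter with value $1$ at $\sigma=2$ and value $1/2$ at $\sigma=1$ gives

$$y=(1,\delta,0,0)^T,\qquad r=(0,\delta,0,1)^T,\qquad g=\frac{\delta\,e_2}{\sqrt{2(1+\delta^2)}} .$$

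The choice $\tau=1$ is admissible for each of $k=1,2,3$. If $Qy=y$, then $\|Q^\perp e_1\|=\delta\|Q^\perp e_2\|$, and therefore

$$\Psi(Q)+\|Qg\|^2\ge\delta^2\|Q^\perp e_2\|^2+\tfrac14\delta^2\|Qe_2\|^2\ge\tfrac14\delta^2 .$$

By Theorem 4.1, $\eta_F\ge\delta/8$ for all three truncation parameters.

The example also shows that the obvious residual tests cannot replace (9). The vector $y$ has no component below the cut, and $r$ has none above it. The inner product $r^TAy$, which vanishes for every TSVD solution, is only $\delta^2$.

## 7. Conclusion

We have obtained two-sided estimates of the optimal backward error of an arbitrary nonzero approximation to a TSVD or T-TLS solution, with no gap assumption. Formulas (9) and (14) give the Frobenius norm errors to within absolute constants, apart from the TSVD situation described after Theorem 4.1. They always give the 2-norm errors up to the square root of a logarithm, and the program (16)–(18) removes that factor.

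The results are estimates rather than exact values, and the constants have not been optimized. The formulas use the SVD of the data, so their immediate use is in testing and analyzing algorithms. It remains open whether equally reliable estimates can be computed from a URV or ULV decomposition alone.
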